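# Initialization Sets the Scaling Laws of In-Context Regression: Spectral Edges, Condensation and Emergent Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep linear attention, trained on in-context regression with randomly rotated power-law covariances, is a solvable model of neural scaling laws. Its known training-time exponent, $5\beta/(5\beta+2)$ for source exponent $\beta$, is derived for weight matrices proportional to the identity. We ask what happens when the matrices are random. We prove that the exponent is then set by the spectral edge of the initialization. At infinite width, independent orthogonal matrices give $7\beta/(7\beta+2)$. A Gaussian embedding gives $\beta/(\beta-1)$ when $\beta>1$, and **zero loss at a finite time** when $\beta<1$. The speedup comes from a condensation of the weights onto ever fewer directions, which at finite width $N$ creates a bottleneck of its own. For isotropic tasks and capacity exponent $\nu$, we determine the whole learning curve up to constants. The loss collapses to $N^{-\nu\beta/(3\nu+1)}$, far above the width floor $N^{-\nu\beta}$. It then decays as a product of powers of width and time, rather than as a Chinchilla sum.

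## 1 Introduction

Solvable models of scaling laws usually derive their exponents from two numbers that describe the data: a source exponent $\beta$ and a capacity exponent $\nu$. Bordelon, Letey and Pehlevan (2025), henceforth BLP, carried out this program for in-context learning (ICL). When each context has a randomly rotated and structured (**RRS**) covariance, they find a loss that is a sum of powers of time, width, depth and context length. When the embedding, key, query and value weights are trained separately, their Result 9 gives the time dependence $t^{-5\beta/(5\beta+2)}$.

That result specifies the initialization through the norms of the weights, and its derivation represents each matrix by one scalar. This is exact for multiples of the identity. It also seems plausible for random matrices, since RRS data prefer no direction.

> **Q1: Does the shape of the initialization matter on rotation-invariant data?**
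> At fixed norms, can the singular values of the initial weights change a scaling exponent?

They can. The loss of a wide model sees only the trace of its effective attention matrix. Directions therefore compete to supply that trace, and a product of matrices amplifies those that start ahead. Concentrating on a few directions is fast, but it discards width.

> **Q2: How much of its width does the model use?**
> Does training create a width bottleneck, and how do width and time then combine?

### 1.1 Contributions

1. We show that at infinite width the weights follow a flow that does not depend on the data. The data determine only its clock (Result 1).
2. We solve this flow for three initializations with the same norms and obtain three different scaling laws (Result 2). An arbitrarily small Gaussian perturbation of the identity changes the asymptotic law (Section 5).
3. For isotropic tasks, we estimate the loss and gradients of a finite-width model with an arbitrary weight spectrum in terms of one effective dimension (Result 3).
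4. For Gaussian initialization and isotropic tasks, we prove matching upper and lower bounds on the joint law in width and time (Result 4). With the value weight frozen, this initialization first outruns the identity and then falls behind it by a power of the width (Result 5).

### 1.2 Related Works

**Scaling Laws for ICL.** The model, the RRS ensemble and the identity-initialized law are due to BLP. Peng et al. (2026) use the same ensemble to study how the converged loss depends on depth. Chen et al. (2026) extend the invariance of scalar initializations to loops with memory, and treat small matrix perturbations in fixed dimension. We are not aware of earlier work that finds an initialization-dependent exponent in this model.

**Width, Time and Factorization.** Laws for width and time in random-feature models appear in Bordelon et al. (2024), Lin et al. (2024) and Paquette et al. (2024). Their features have fixed weights, whereas ours acquire weights on many different scales. Bordelon et al. (2025) and Watanabe et al. (2026) show that training a deeper factorization can improve time exponents. The latter also use a change of time variable.

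**Incremental Learning.** Decoupled singular-value dynamics go back to Saxe et al. (2014). Their bias toward low rank is studied by Arora et al. (2019) and Gissin et al. (2020), and in linear attention by Zhang et al. (2025). Ren et al. (2025) obtain power laws by summing abrupt learning events ordered by the strengths of target features. Here the initialization supplies the order, and its scale need not vanish.

**Spectral Edges.** The square-root edge of a random matrix controls late-time relaxation in the spherical spin glass (Cugliandolo and Dean, 1995). It plays an analogous role below.

## 2 Data, Architecture and Reduced Model

### 2.1 Deep Linear Attention with Separate Weights

We use BLP's looped linear attention with fixed label read-in and read-out vectors. The value matrix then enters through one scalar $v$, and each layer takes a gradient step on the context with preconditioner

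$$\Gamma=v\,W_x^\top M W_x,\qquad M=W_k^\top W_q,\qquad W_x,W_k,W_q\in\mathbb R^{N\times N}.$$

### 2.2 RRS Data at Width $N$

Inputs and task vectors in $\mathbb R^D$ have covariances $O\Lambda O^\top$ and $O\Omega O^\top$, with a fresh Haar rotation $O$ in each context. The matrices $\Lambda,\Omega$ are diagonal and satisfy

$$\lambda_k=k^{-\nu}\quad(\nu>1),\qquad \sum_{j>k}\lambda_j\omega_j\asymp k^{-\nu\beta}\quad(\beta>0).$$

The model sees $\sqrt{D/N}\,Ax$, where $A$ is a frozen matrix with $N$ orthonormal rows.

Let $f_i^\top$ be the rows of $\sqrt D\,AO\Lambda^{1/2}$. At infinite context length, each of the $L$ layers multiplies the whitened error by $I-B/L$, with $B$ as below. We send $L\to\infty$ and then $D\to\infty$, which makes the $f_i$ independent $\mathcal N(0,\Lambda)$ vectors in $\ell^2$. The resulting loss is our object of study:

$$\mathcal L(\Gamma)=\mathbb E\operatorname{tr}\big[e^{-B}\Lambda\Omega\, e^{-B^\top}\big],\qquad B=\frac1N\sum_{i,j=1}^N\Gamma_{ij}f_if_j^\top. \tag{1}$$

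Traces are unnormalized, and $\|\cdot\|$ is the operator norm.

### 2.3 Gradient Flow and Three Initializations

The matrices have learning rate $N$ and $v$ has learning rate one. With this choice, multiples of the identity obey BLP's scalar gradient flow. Writing $H=-N\nabla_\Gamma\mathcal L$,

$$\begin{aligned}
\dot W_x&=v(MW_xH^\top+M^\top W_xH),&\dot W_k&=vW_qW_xH^\top W_x^\top,\\
\dot v&=N^{-1}\operatorname{tr}(H^\top W_x^\top MW_x),&\dot W_q&=vW_kW_xHW_x^\top .
\end{aligned}\tag{2}$$

Fix any $\sigma>0$ and set $v(0)=\sigma$. We compare three initializations.

- **Identity (ID):** $W_x=\sqrt2\sigma I$ and $W_k=W_q=\sigma I$.
- **Orthogonal (ORTH):** $W_x/\sqrt2$, $W_k$ and $W_q$ are $\sigma$ times independent Haar orthogonal matrices.
- **Gaussian (GAUSS):** $W_x=\sqrt2\sigma J$, where $J$ has independent $\mathcal N(0,1/N)$ entries, and $W_k=W_q=\sigma I$.

Asymptotically, all three have the Frobenius norms that BLP prescribe. Constants in $\asymp$ and $\lesssim$ may depend on $\sigma$ and the data, but not on $N$ or $t$.

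## 3 Learning Curves at Infinite Width

### 3.1 The Data Only Set a Clock

Define $F(s)=\sum_k\lambda_k\omega_ke^{-2s\lambda_k}$ and $G(s)=-F'(s)$.

> **Result 1: Wide Models See Only the Trace**
>
> For every $R$ there is a constant $C_R$ such that, if $\|\Gamma\|\le R$, $N\ge C_R$ and $s=\operatorname{tr}\Gamma/N$, then
> $$|\mathcal L(\Gamma)-F(s)|+\|H-G(s)I\|\le C_RN^{-1/2}.$$
> Replacing $H$ by $G(s)I$ in (2) gives the data-free flow
> $$W_x'=(M+M^\top)W_x,\qquad W_k'=W_qW_xW_x^\top,\qquad W_q'=W_kW_xW_x^\top \tag{3}$$
> in a clock $\theta$. With $m(\theta)=\operatorname{tr}(W_x^\top MW_x)/N$, the clock obeys
> $$\dot\theta=vG(vm),\qquad\dot v=mG(vm).\tag{4}$$
> On any fixed time interval where this solution is bounded uniformly in $N$, the true weights stay within $O(N^{-1/2})$ of it in operator norm.

The gradient $H$ is isotropic, but the weights need not be. Under (3), each mode blows up at a clock value determined by its initial size. The modes that blow up first govern the late dynamics.

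### 3.2 The Spectral Edge Sets the Exponent

> **Result 2: Equal Norms Give Different Scaling Laws**
>
> For each $t$, the loss converges in probability as $N\to\infty$ to a deterministic limit $\mathcal L_\infty(t)$, with the following behavior.
>
> | Initialization | Learning curve |
> |---|---|
> | ID | $\mathcal L_\infty\asymp t^{-5\beta/(5\beta+2)}$ as $t\to\infty$ |
> | ORTH | $\mathcal L_\infty\asymp t^{-7\beta/(7\beta+2)}$ as $t\to\infty$ |
> | GAUSS, $\beta>1$ | $\mathcal L_\infty\asymp t^{-\beta/(\beta-1)}$ as $t\to\infty$ |
> | GAUSS, $\beta=1$ | $\mathcal L_\infty=e^{-\Theta(t)}$ as $t\to\infty$ |
> | GAUSS, $\beta<1$ | $\mathcal L_\infty\asymp(t_c-t)^{\beta/(1-\beta)}$ before a finite time $t_c$, and $\mathcal L_\infty=0$ from $t_c$ on |
>
> For GAUSS, the fraction of directions in use, $(\operatorname{tr}\Gamma)^2/(N\operatorname{tr}\Gamma^2)$, has a limit of order $\mathcal L_\infty^{3/\beta}$ whenever $\mathcal L_\infty>0$. The GAUSS statements also hold with $v$ frozen at $\sigma$.

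The first row is BLP's law. The rows differ through one number $\kappa$: the fraction of modes that blow up within clock distance $d$ of the earliest is of order $d^\kappa$. Its values are $0$, $1/2$ and $3/2$ for ID, ORTH and GAUSS. When $\kappa=3/2$, the trace of $\Gamma/N$ diverges while the mean squared size of the weights stays bounded. This is the condensation that accelerates training.

## 4 Model of Joint Scaling in Width and Time

Condensation cannot continue indefinitely at finite $N$. In this section the tasks are isotropic, so that

$$\Omega=I,\qquad\beta=1-1/\nu<1.$$

### 4.1 An Effective Dimension

Under GAUSS and ID, the matrix $\Gamma$ stays positive semidefinite. Write its eigenvalues as $N\xi_i$, and let $n$ be the smallest real number $n\ge1$ satisfying

$$\sum_{i=1}^N\min(1,\xi_in^{1-\nu})\le n.\tag{5}$$

Thus $n\le N$, and equality holds in (5) when $n>1$. This is a weighted form of the familiar degrees-of-freedom equation for random features. We call a direction *saturated* if $\xi_in^{1-\nu}\ge1$.

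Let $g_i=-\partial\mathcal L/\partial\xi_i$. Let $g_0$ be the corresponding derivative for an additional, independent feature of weight zero.

> **Result 3: Loss and Gradients for Any Weight Spectrum**
>
> For all $N$ and all $\xi_1,\dots,\xi_N\ge0$, with constants depending only on $\nu$,
> $$\mathcal L\asymp n^{1-\nu},\qquad g_0\asymp n^{1-2\nu},\qquad\Big|\frac{g_i}{g_0}-1\Big|\lesssim\xi_in^{1-\nu}.$$

All directions therefore share one clock until they approach saturation.

### 4.2 Collapse Followed by Regrowth

> **Result 4: Joint Scaling Law for Gaussian Initialization**
>
> Fix $T>t_c$. With probability tending to one, there is a time $t_N=t_c+o(1)$ with the following property. Put
> $$\Delta=|t-t_N|+N^{-1/(3\nu+1)}.$$
> Then, for all $t\le T$ and with constants that may depend on $T$,
> $$\mathcal L(t,N)\asymp\begin{cases}\Delta^{\nu-1},&t\le t_N,\\[3pt]\big(N^2\Delta^3\big)^{-\frac{\nu-1}{6\nu-1}}+N^{-(\nu-1)},&t\ge t_N.\end{cases}\tag{6}$$
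> If $v$ is frozen, (6) holds for all $t\ge0$, with $t_c$ the collapse time of the frozen model.

At clock distance $\varepsilon$ before the first blowup, about $N\varepsilon^{3/2}$ directions carry the trace. The current loss requires $n\asymp\varepsilon^{-1/(2\nu)}$ directions. The first number falls and the second rises, and they meet at

$$n_\star=N^{1/(3\nu+1)}.$$

After that, the model improves by recruiting new directions from its initial spectrum.

Three width exponents result:

- At the end of the collapse, the loss is of order $N^{-\nu\beta/(3\nu+1)}$.
- At any fixed time $t>t_c$, it is of order $N^{-2\nu\beta/(6\nu-1)}$.
- With $v$ frozen, BLP's floor $N^{-\nu\beta}$ is reached only at $t\asymp N^{2\nu-1}$.

With $v$ frozen and $1\ll t\ll N^{2\nu-1}$, the loss is a product of a power of $N$ and a power of $t$. No additive Chinchilla law describes this range.

> **Result 5: The Learning Curves Cross**
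>
> Freeze $v$. Under ID, for $t\ge1$,
> $$\mathcal L(t,N)\asymp t^{-\frac{2(\nu-1)}{3\nu-2}}+N^{-(\nu-1)}.$$
> GAUSS therefore has the smaller loss for $1\ll t\ll N^{2(3\nu-2)/(3\nu+4)}$, and the larger loss for $N^{2(3\nu-2)/(3\nu+4)}\ll t\ll N^{2\nu-1}$. It needs a factor of order $N^{\nu/2}$ more time than ID to come within a fixed, sufficiently large multiple of the common floor.

## 5 More General Gaussian Initializations

The proofs for GAUSS use only the alignment of the initial matrices and the square-root edge of their spectrum. The GAUSS statements above therefore also hold in two further cases (Appendix B.1).

1. **Balanced Gaussian weights:** $W_x=\sqrt2\sigma J$ and $W_k=W_q=\sigma J^\top$.
2. **A perturbed identity:** $W_x=\sqrt2\sigma(I+\eta S)$ and $W_k=W_q=\sigma I$. Here $S$ is a GOE matrix with limiting spectrum $[-2,2]$, and $0<\eta<1/2$ is fixed.

In the second case $\eta$ may be arbitrarily small. The exponent $5\beta/(5\beta+2)$ is thus unstable to noise in the initialization.

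## 6 Discussion

**Conclusion.** In factorized linear attention, the data and architecture do not determine the training exponent. Rotation-invariant data leave the choice of directions to the initialization, whose spectral edge then controls the learning curve. A Gaussian edge produces rapid condensation, followed by slow recovery of the discarded width.

**Limitations and Future Directions.** Our results concern population gradient flow at infinite depth and context length. Finite step sizes may regularize the collapse, and we make no claim about compute. The finite-width law is proved for isotropic tasks, where $g_0$ is manifestly positive. It reaches unbounded times only with $v$ frozen. Result 1 applies to three *independent* Gaussian matrices, but we have not found the edge exponent of (3) in that noncommuting case.

# Appendix

## A Reduction to a Data-Free Flow: Proof of Result 1

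Let $\tau=\operatorname{tr}\Lambda$ and $h(B)=\operatorname{tr}(e^{-B}\Lambda\Omega e^{-B^\top})$. By Duhamel's formula, the $j$-th derivative of $h$ has norm at most $2^j\operatorname{tr}(\Lambda\Omega)e^{2\|B\|}$, with directions measured in operator norm.

Put $Y=N^{-1}\sum_i|f_i|^2$. Then $\|B\|\le RY$, and the chi-square moment generating function gives $\mathbb Ee^{aY}\le e^{2a\tau}$ for $0\le a\le N/4$.

Each entry of $B$ is $B_{kl}=\sqrt{\lambda_k\lambda_l}\,z_k^\top\Gamma z_l/N$, for independent standard Gaussian vectors $z_k\in\mathbb R^N$. Hence

$$\mathbb EB=s\Lambda,\qquad\mathbb E\|B-s\Lambda\|_F^2\le2\tau^2\|\Gamma\|_F^2/N^2\le2\tau^2R^2/N.$$

Since $h(s\Lambda)=F(s)$, the mean value theorem and Cauchy–Schwarz give the bound on the loss.

For unit vectors $a,b\in\mathbb R^N$, set $f_a=\sum_ia_if_i$ and define $f_b$ likewise. Then

$$a^\top Hb=-\mathbb E\,Dh(B)[f_af_b^\top],\qquad-\mathbb E\,Dh(s\Lambda)[f_af_b^\top]=G(s)\,a^\top b.$$

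The difference is at most a constant times

$$\mathbb E\big[|f_a|\,|f_b|\,e^{2R(Y+1)}\|B-s\Lambda\|\big].$$

Hölder's inequality with exponents $8,8,4,2$ bounds this by $C_RN^{-1/2}$, uniformly in $a$ and $b$.

Substituting $H=G(s)I$ in (2) gives (3) and (4). The substituted vector field is Lipschitz in operator norm on bounded sets, uniformly in $N$. Grönwall's inequality gives the last claim. ∎

## B Infinite-Width Dynamics: Proof of Result 2

### B.1 Aligned Initializations

Suppose that, for orthogonal $U,\tilde U,V$,

$$W_x=U\operatorname{diag}(\sqrt{x_i})V^\top,\qquad W_k=W_q=\tilde U\operatorname{diag}(\sqrt{y_i})U^\top.$$

This includes ID, GAUSS and both cases of Section 5. Then $\Gamma=V\operatorname{diag}(vx_iy_i)V^\top$.

The loss is smooth near the positive semidefinite cone, because adding $E$ to such a $\Gamma$ gives $\|e^{-B}\|\le e^{\|E\|Y}$. It is also invariant under orthogonal conjugation. Invariance under sign flips forces $H=V\operatorname{diag}(g_i)V^\top$. The flow therefore preserves the aligned form, and

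$$\dot x_i=4vg_ix_iy_i,\qquad\dot y_i=2vg_ix_iy_i,\qquad v\dot v=2\,\mathbb E\operatorname{tr}(\Lambda\Omega Be^{-2B}).\tag{7}$$

The last expression lies in $[0,\operatorname{tr}\Lambda\Omega]$, so

$$\sigma^2\le v^2\le\sigma^2+2t\operatorname{tr}\Lambda\Omega.\tag{8}$$

The energy identity bounds the time integral of the squared speed. Hence the solution exists for all time at each $N$.

The quantity $c_i=x_i-2y_i$ is conserved. Define

$$\delta_i=\frac1{2c_i}\log\frac{x_i}{2y_i},$$

with the limiting value $1/(4y_i)$ when $c_i=0$. Direct substitution gives

$$\dot\delta_i=-vg_i,\qquad x_iy_i=\frac{c_i^2}{8\sinh^2(c_i\delta_i)}.\tag{9}$$

Thus $x_iy_i\le1/(8\delta_i^2)$ always, and $x_iy_i\asymp\delta_i^{-2}$ when $c_i$ and $\delta_i$ are bounded.

Under (3) we have $\delta_i=\delta_i(0)-\theta$, so $\delta_i(0)$ is the clock value at which mode $i$ blows up. Let $\theta_c$ be the limit of the earliest such value, and put $\varepsilon=\theta_c-\theta$.

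**ID.** Here $\theta_c=1/(4\sigma^2)$ and $m=1/(8\varepsilon^2)$.

**GAUSS.** Let $e_i$ be the eigenvalues of $JJ^\top$. Then

$$\delta_i(0)=\frac{\log e_i}{4\sigma^2(e_i-1)}.$$

This is a smooth decreasing function of $e_i$, with nonzero derivative at $4$. The largest $e_i$ tends to $4$, and their empirical law tends to the Marchenko–Pastur law, whose density vanishes there as a square root. On compact subsets of $[0,\theta_c)$, the weights therefore stay bounded and $m$ converges uniformly. Its limit satisfies

$$m\asymp\int_0^1\frac{u^{1/2}\,du}{(u+\varepsilon)^2}\asymp\varepsilon^{-1/2}.$$

In the same way, the mean of $(x_iy_i)^2$ has a limit of order $\varepsilon^{-5/2}$.

**The cases of Section 5.** For balanced weights, $\delta_i(0)=1/(4\sigma^2e_i)$. For the perturbed identity, the GAUSS formula applies with $e_i$ the eigenvalues of $(I+\eta S)^2$. In both cases $\delta_i(0)$ is a smooth function, with nonzero derivative, of an eigenvalue near a square-root edge. The same estimates follow.

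### B.2 Orthogonal Initialization

Write the initial matrices as $W_x=\sqrt2\sigma O_1$, $W_k=\sigma O_2$ and $W_q=\sigma O_3$. Under (3), the matrices $W_xO_1^\top$, $O_2^\top W_k$ and $O_2^\top W_q$ remain functions of the Haar matrix $O_2^\top O_3$.

On an eigenspace with eigenvalue $e^{\pm i\phi}$, $\phi\in[0,\pi]$, denote their values by $\sqrt x$, $k$ and $q$. They satisfy

$$k'=qx,\qquad q'=kx,\qquad x'=4\mu x,\qquad\text{where }\mu=\operatorname{Re}(\bar kq).$$

Put $\varrho=(|k|^2+|q|^2)/2$. The relation $x=2\varrho$ is preserved, so $\mu'=4\varrho^2$ and $\varrho'=4\varrho\mu$. The solution is

$$\varrho=\sigma^2\frac{\sin\phi}{\sin\psi},\qquad\mu=\varrho\cos\psi,\qquad\psi=\phi-4\sigma^2\theta\sin\phi,$$

with $\phi=0,\pi$ understood by continuity. This mode blows up at $\theta=\phi/(4\sigma^2\sin\phi)$, so $\theta_c=1/(4\sigma^2)$.

The empirical law of the angles tends to the uniform law. Hence $m$ converges, uniformly on compact subsets of $[0,\theta_c)$, to $\pi^{-1}\int_0^\pi2\varrho\mu\,d\phi$. This limit starts at zero and is strictly increasing, since $(\varrho\mu)'=4\varrho(\mu^2+\varrho^2)$.

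The integrand is bounded for $\phi$ away from zero. For small $\phi$ it is of order $(\varepsilon+\phi^2)^{-2}$. Therefore $m\asymp\varepsilon^{-3/2}$ as $\varepsilon\to0$.

### B.3 From Clock to Time

In all three cases $m\asymp\varepsilon^{\kappa-2}$, with $\kappa=0,\frac12,\frac32$ respectively. By Result 1 and continuous dependence in (4), the loss converges to $F(vm)$ as long as the limiting clock is below $\theta_c$.

The measure $\sum_k\lambda_k\omega_k\delta_{\lambda_k}$ gives mass of order $u^\beta$ to $[0,u]$. For $s\ge1$ this implies

$$F(s)\asymp s^{-\beta},\qquad G(s)\asymp s^{-1-\beta}.$$

The upper bounds follow by dyadic summation. The lower bounds follow by keeping the eigenvalues in $(a/s,1/s]$, for a small constant $a$.

Equation (4) gives

$$v^2=\sigma^2+2\int_0^\theta m,\qquad dt=\frac{d\theta}{vG(s)},\qquad s=vm.$$

**Case $\kappa<1$.** Here $v^2\asymp\varepsilon^{\kappa-1}$ and $s\asymp\varepsilon^{(3\kappa-5)/2}$. Integrating,

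$$t\asymp\varepsilon s^{1+\beta}/v\asymp s^{\beta+2(1-\kappa)/(5-3\kappa)}.$$

The exponent is $\beta+2/5$ for ID and $\beta+2/7$ for ORTH.

**Case $\kappa=3/2$.** The integral of $m$ converges, so $v\asymp1$ whether or not $v$ is trained. Thus

$$s\asymp\varepsilon^{-1/2},\qquad\mathcal L_\infty\asymp\varepsilon^{\beta/2},\qquad-\dot\varepsilon\asymp\varepsilon^{(1+\beta)/2}.$$

Integration gives the three GAUSS rows up to the time $t_c$ at which $\varepsilon$ vanishes. This time is finite exactly when $\beta<1$. Since the loss at every width is nonincreasing, its limit is zero for $t\ge t_c$.

Finally, the fraction of directions in use is of order $\varepsilon^{-1}/\varepsilon^{-5/2}=\varepsilon^{3/2}\asymp\mathcal L_\infty^{3/\beta}$. ∎

## C Weighted Random Features: Proof of Result 3

By rotation invariance we may take $B=\sum_i\xi_if_if_i^\top$. Then $\mathcal L=\mathbb E\operatorname{tr}(\Lambda e^{-2B})$, and Duhamel's formula gives

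$$g_0=\int_0^2\mathbb E\operatorname{tr}\big(\Lambda e^{-aB}\Lambda e^{-(2-a)B}\big)\,da.$$

### C.1 Lower Bounds

By (5), at most $n$ features are saturated, and the others have total weight at most $n^\nu$. Compress $B$ to the orthogonal complement of the saturated features and the first $\lceil n\rceil$ coordinate vectors. The expected trace of this compression is at most

$$n^\nu\sum_{k>n}\lambda_k\lesssim n.$$

By Markov's inequality and the min–max principle, with probability at least $1/2$ the operator $B$ has at most $Cn$ eigenvalues above one.

On this event, let $\Pi$ be the spectral projector of $B$ on $[0,1]$. Then $e^{-aB}\succeq e^{-a}\Pi$. By interlacing, the $j$-th eigenvalue of $\Pi\Lambda\Pi$ is at least $\lambda_{j+\lceil Cn\rceil}$.

The expression $\operatorname{tr}(\Lambda X\Lambda X')$ is nonnegative and monotone in each of $X,X'\succeq0$. Therefore

$$\mathcal L\gtrsim\sum_{k>\lceil Cn\rceil}\lambda_k\asymp n^{1-\nu},\qquad g_0\gtrsim\sum_{k>\lceil Cn\rceil}\lambda_k^2\asymp n^{1-2\nu}.$$

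### C.2 A Resolvent Estimate

Put $R=(I+B)^{-1}$ and $Q=\Lambda^{1/2}R\Lambda^{1/2}$. We claim that for fixed $j,l\ge0$,

$$\mathbb E\big[\|Q\|^j(\operatorname{tr}Q)^l\big]\lesssim n^{-\nu j+(1-\nu)l},\tag{10}$$

and that this remains true, with the same $n$, if any one feature is deleted.

Since $Q\preceq\Lambda$, we may assume $n\ge8$. Write $f_i=\Lambda^{1/2}z_i$ and $p_i=\min(1,\xi_in^{1-\nu})$. Even after a deletion, $\sum_ip_i\ge n-1$. Taking the infimum over finitely supported unit vectors $u$,

$$\|Q\|^{-1}\ge\inf_u\Big[u^\top\Lambda^{-1}u+n^{\nu-1}\sum_ip_i(z_i^\top u)^2\Big].\tag{11}$$

We use the Gaussian matrix deviation inequality (Vershynin, 2018, Theorem 11.1.5). If $Z$ has independent standard Gaussian entries and $\varphi$ is a seminorm with $\varphi\le|\cdot|$, then for any set $\mathcal E$,

$$\mathbb E\sup_{u\in\mathcal E}|\varphi(Zu)-\mathbb E\varphi(Zu)|\le C\,\mathbb E\sup_{u\in\mathcal E}|z^\top u|,$$

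where $z$ is a standard Gaussian vector. The constant does not depend on the dimension, so the inequality applies here by truncation.

Take $\varphi(w)^2=\sum_ip_iw_i^2$, and let $\mathcal E$ consist of the unit vectors with $u^\top\Lambda^{-1}u\le an^\nu$. Each such vector satisfies $\sum_ku_k^2\big(1+k^\nu/(an^\nu)\big)\le2$. By Cauchy–Schwarz,

$$\mathbb E\sup_{u\in\mathcal E}|z^\top u|\le\Big(\sum_k\frac2{1+k^\nu/(an^\nu)}\Big)^{1/2}\lesssim\sqrt{a^{1/\nu}n}.$$

The Gaussian Poincaré inequality gives $\mathbb E\varphi(Zu)\ge\sqrt{n-2}\ge\sqrt n/2$. For a small constant $a$, it follows that $\mathbb E\inf_{\mathcal E}\varphi(Zu)\ge\sqrt n/4$.

This infimum is 1-Lipschitz in $Z$, so it exceeds $\sqrt n/8$ with probability at least $1-e^{-n/128}$. On that event, (11) gives $\|Q\|\lesssim n^{-\nu}$, and hence

$$\operatorname{tr}Q\le\sum_k\min(\lambda_k,\|Q\|)\lesssim n^{1-\nu}.$$

Off that event we use $Q\preceq\Lambda$. This proves (10).

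### C.3 Upper Bounds

Since $e^{-2B}\preceq R$, we have $\mathcal L\le\mathbb E\operatorname{tr}Q\lesssim n^{1-\nu}$.

For derivatives, write

$$e^{-2B}=\frac1{2\pi i}\int e^{2\zeta}R_\zeta\,d\zeta,\qquad R_\zeta=(\zeta+B)^{-1},$$

along the two rays $\zeta=1+\rho e^{\pm3\pi i/4}$, $\rho\ge0$. On these rays $|\zeta+b|\ge(1+b)/\sqrt2$ for all $b\ge0$. Consequently, for any vectors $f,f'$,

$$|f^\top R_\zeta f'|^2\le2(f^\top Rf)(f'^\top Rf'),\qquad|\Lambda^{1/2}R_\zeta f|^2\le2\|Q\|\,f^\top Rf.\tag{12}$$

Differentiating $\operatorname{tr}(\Lambda R_\zeta)$ in the weight of a new feature $f_0$ gives $-f_0^\top R_\zeta\Lambda R_\zeta f_0$. By (12) and (10),

$$g_0\lesssim\mathbb E[\|Q\|\operatorname{tr}Q]\lesssim n^{1-2\nu}.$$

Now let $\Phi(a,b)$ be the loss when $f_i$ has weight $a$ and $f_0$ has weight $b$. This function is symmetric, so

$$g_i=-\partial_1\Phi(\xi_i,0),\qquad g_0=-\partial_1\Phi(0,\xi_i).$$

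Each second derivative of $\operatorname{tr}(\Lambda R_\zeta)$ in $(a,b)$ is a sum of two terms $(f^\top R_\zeta f')(f'^\top R_\zeta\Lambda R_\zeta f)$, with $f,f'\in\{f_i,f_0\}$.

Let $R^-$ and $Q^-$ omit both features. They dominate $R$ and $Q$ for all $a,b\ge0$, and they are independent of $f_i$ and $f_0$. By (12) and (10), all second derivatives of $\Phi$ are at most a constant times

$$\mathbb E\big[\|Q^-\|(f_i^\top R^-f_i+f_0^\top R^-f_0)^2\big]\lesssim\mathbb E\big[\|Q^-\|(\operatorname{tr}Q^-)^2\big]\lesssim n^{2-3\nu}.$$

Integrating along the segment from $(\xi_i,0)$ to $(0,\xi_i)$ gives $|g_i-g_0|\lesssim\xi_in^{2-3\nu}$. Dividing by $g_0$ completes the proof. ∎

## D Finite-Width Dynamics: Proofs of Results 4 and 5

### D.1 Setup

By (8), $v\asymp1$ on $[0,T]$. With $v$ frozen, this holds for all time. Define

$$n_\star=N^{1/(3\nu+1)},\qquad\varepsilon_\star=n_\star^{-2\nu},\qquad r(n)=(Nn^{\nu-1})^{-1/2}.$$

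These satisfy $N\varepsilon_\star^{3/2}=n_\star$ and $r(n_\star)=\varepsilon_\star$.

We use eigenvalue rigidity at the soft edge. For every $\eta'>0$, with probability tending to one, each of the largest $N/2$ eigenvalues of $JJ^\top$ lies within $N^{\eta'-2/3}$ of its Marchenko–Pastur quantile (Bloemendal et al., 2014). The same statement holds for the GOE and the semicircle law (Erdős et al., 2012).

Put $d_i=\delta_i(0)-\theta_c$. Since $\varepsilon_\star$ exceeds $N^{-2/3}$ by a power of $N$, rigidity gives

$$\min_id_i\ge-\varepsilon_\star,\qquad\#\{i:d_i\le d\}\asymp Nd^{3/2}\quad(\varepsilon_\star\le d\lesssim1).\tag{13}$$

The upper bound on the count extends to all larger $d$. The $c_i$ are bounded as well. We work on this event, and the rest of the argument is deterministic.

Define the finite-width clock by $\dot\theta=vg_0>0$ and $\theta(0)=0$. Since $\xi_i=vx_iy_i/N$, equation (9) gives

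$$\xi_in^{1-\nu}\lesssim r(n)^2/\delta_i^2,\quad\text{with the reverse inequality when }\delta_i\lesssim1.\tag{14}$$

Combining (9) with Result 3,

$$\Big|\frac{d\delta_i}{d\theta}+1\Big|\lesssim\frac{r(n)^2}{\delta_i^2},\qquad\dot\theta\asymp n^{1-2\nu}.\tag{15}$$

### D.2 Collapse

Put $\varepsilon=\theta_c-\theta$. Let $t_N$ be the time at which $\varepsilon=A\varepsilon_\star$, where $A\ge2$ is a large constant. We show by a continuity argument that, up to $t_N$,

$$\tfrac12(d_i+\varepsilon)\le\delta_i\le2(d_i+\varepsilon)\quad\text{for all }i.\tag{16}$$

At time zero, $\delta_i=d_i+\varepsilon$. Suppose (16) holds up to some time, and note that $d_i+\varepsilon\ge\varepsilon/2$. Dyadic summation in (13) gives, with constants independent of $A$,

$$\sum_i\xi_i\asymp\varepsilon^{-1/2},\qquad\max_i\xi_i\lesssim\frac1{N\varepsilon^2}.$$

Let $n_0=(\sum_i\xi_i)^{1/\nu}$ and $\alpha=(3\nu+1)/(2\nu)>1$. Then

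$$\max_i\xi_in_0^{1-\nu}\lesssim\frac{r(n_0)^2}{\varepsilon^2}\asymp\Big(\frac{\varepsilon_\star}\varepsilon\Big)^\alpha.$$

For large $A$, the left side is below one. So (5) gives

$$n=\max(1,n_0)\asymp\varepsilon^{-1/(2\nu)}.$$

Integrating (15),

$$|\delta_i-(d_i+\varepsilon)|\lesssim\int_\varepsilon^{\theta_c}\Big(\frac{\varepsilon_\star}u\Big)^\alpha du\lesssim A^{-\alpha}\varepsilon.$$

For large $A$ this is at most $\varepsilon/8$, which strictly improves (16) and closes the argument. We now fix $A$.

By (15), $\varepsilon^{1/(2\nu)}$ decreases at a rate of order one, while $\mathcal L\asymp\varepsilon^{(\nu-1)/(2\nu)}$. Result 2 gives $\mathcal L(t_c,N)\to0$, so $t_N\le t_c+o(1)<T$. Conversely, $\mathcal L(t_N,N)\to0$ while $\mathcal L_\infty>0$ before $t_c$, so $t_N\ge t_c-o(1)$.

For $t\le t_N$, integration now gives

$$1/n\asymp t_N-t+1/n_\star=\Delta.$$

Together with Result 3, this proves the first line of (6).

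### D.3 Regrowth

For $t\ge t_N$, put $\vartheta=\theta(t)-\theta(t_N)$ and $\delta_i^\star=\delta_i(t_N)$. By (13) and (16),

$$\#\{i:\delta_i^\star\le d\}\lesssim Nd^{3/2}\quad(d\ge\varepsilon_\star),\tag{17}$$

and the reverse inequality holds for $4A\varepsilon_\star\le d\le1$.

The quantity $\bar n=\mathcal L^{-1/(\nu-1)}$ is continuous and nondecreasing. By Result 3 it is comparable to $n$, and it starts at order $n_\star$. Set $b(\vartheta)=C\,r(\bar n)$, with $C$ large enough that (15) gives

$$-\tfrac32\le\frac{d\delta_i}{d\vartheta}\le-\tfrac12\qquad\text{whenever }\delta_i\ge b(\vartheta).\tag{18}$$

The function $b$ is nonincreasing, and $b(0)\asymp\varepsilon_\star$. We claim that

$$\bar n\asymp N(\vartheta+\varepsilon_\star)^{3/2}\qquad(0\le\vartheta\le1).\tag{19}$$

**Upper bound.** Let $d=3\vartheta+2b(0)+\varepsilon_\star$. By (18), a mode with $\delta_i^\star\ge d$ keeps $\delta_i\ge\delta_i^\star/2$ up to clock $\vartheta$. By (14) and (17), these modes contribute to the sum in (5) at most a constant times

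$$r(n)^2Nd^{-1/2}=n^{1-\nu}d^{-1/2}\lesssim n_\star^{1-\nu}\varepsilon_\star^{-1/2}=n_\star.$$

There are $O(Nd^{3/2})$ other modes, each contributing at most one. This proves the upper bound in (19).

**Lower bound.** For $\vartheta\lesssim\varepsilon_\star$, the bound follows from $\bar n\gtrsim n_\star$. So assume $\vartheta\ge\max(4b(0),16A\varepsilon_\star)$.

Let $\vartheta_1$ maximize $b(u)+u/2$ over $u\in[0,\vartheta]$. Comparing with $u=\vartheta$ gives $\vartheta_1\ge\vartheta-2b(0)\ge\vartheta/2$.

Every mode with $\delta_i^\star\le\vartheta/4$ satisfies $\delta_i(\vartheta_1)\le b(\vartheta_1)$. To see this, suppose otherwise and consider two cases.

- If $\delta_i>b$ throughout $[0,\vartheta_1]$, then (18) gives $\delta_i(\vartheta_1)\le\vartheta/4-\vartheta_1/2\le0$, which is impossible.
- Otherwise, let $u<\vartheta_1$ be the last clock value with $\delta_i(u)\le b(u)$. Then (18) and the choice of $\vartheta_1$ give $\delta_i(\vartheta_1)\le b(u)-(\vartheta_1-u)/2\le b(\vartheta_1)$, a contradiction.

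By (14), each of these modes contributes at least a positive constant to the sum in (5) at clock $\vartheta_1$. By (17), there are at least a constant times $N\vartheta^{3/2}$ of them. Hence

$$\bar n(\vartheta)\ge\bar n(\vartheta_1)\gtrsim N\vartheta^{3/2},$$

which proves (19).

**Conversion to time.** By (15), $dt\asymp\bar n^{2\nu-1}d\vartheta$. Integrating with (19),

$$t-t_N+\frac1{n_\star}\asymp N^{2\nu-1}(\vartheta+\varepsilon_\star)^{(6\nu-1)/2}\asymp N^{-2/3}\,\bar n^{(6\nu-1)/3}.$$

Thus $\bar n\asymp(N^2\Delta^3)^{1/(6\nu-1)}$ for $\vartheta\le1$.

At $\vartheta=1$ we have $\bar n\asymp N$ and $\Delta\asymp N^{2\nu-1}$. From then on, monotonicity and $n\le N$ keep the loss of order $N^{1-\nu}$. This proves the second line of (6). ∎

### D.4 Identity Initialization

With $v$ frozen, symmetry keeps all $\xi_i$ equal to $s/N$, where $s=\sigma/(8\delta^2)$ by (9).

While $s\le aN^\nu$ for a small constant $a$, equation (5) gives $n\asymp s^{1/\nu}$, and $\xi_in^{1-\nu}\lesssim n/N$ is small. Result 3 then gives $g_i\asymp s^{1/\nu-2}$. Therefore

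$$\dot s\asymp s^{3/2}g_i\asymp s^{1/\nu-1/2}.$$

For $t\ge1$ in this range, we obtain $t\asymp s^{3/2-1/\nu}$ and

$$\mathcal L\asymp s^{1/\nu-1}\asymp t^{-2(\nu-1)/(3\nu-2)}.$$

At $s=aN^\nu$ the time is of order $N^{3\nu/2-1}$, and the loss is of order $N^{1-\nu}$. It remains of this order afterwards, by monotonicity and $n\le N$. Comparing with (6) gives the remaining statements of Result 5. ∎
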